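# Stein Variational Gradient Descent Rounds Exact Samples to a Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle degeneracy of Stein variational gradient descent (SVGD) is usually detected through a loss of marginal variance and explained by a weak repulsive force. We ask whether the degeneracy ends once there are enough particles to keep the variance up, and show that it does not. We start SVGD with the RBF kernel from $M$ exact samples of a strongly log-concave product target in dimension $D$, where $M=D^\alpha$ and $1<\alpha<3/2$ (or $1<\alpha<2$ with antithetic pairs). We prove that on the time scale $M$ every coordinate of every particle follows an explicit scalar equation. For a class of flat-topped targets, each particle moves to the hypercube vertex given by its initial signs, so a unimodal marginal becomes two atoms. For a class of peaked targets, the marginals collapse onto the mode. In both cases the marginal variance *increases*. The cause is that the repulsive force becomes linear in high dimensions, so it controls the scale of a marginal but not its shape.

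## 1 Introduction

SVGD (Liu & Wang, 2016) moves particles along the sum of a kernel smoothed gradient and a repulsive force. Zhuo et al. (2018) found that it degenerates in high dimensions. Their account links three things: the marginal variance is too small, the particles gather at modes, and the repulsive force decays with the dimension. This diagnosis led them to Message Passing SVGD (MP-SVGD), which uses low-dimensional kernels.

Their main diagnostic is the marginal variance for a standard Gaussian target, and for that target more particles help. Recent experiments, for instance, find SVGD accurate on it once $M\ge D$ (Hess-Childs et al., 2026). This raises a question about the diagnosis itself. *If $M\gg D$, and the repulsive force does keep the variance up, is the degeneracy gone?*

We study the most favorable start, in which the particles are already exact samples. The mean-field flow does not move them at all. We determine the finite-particle trajectories and find that the three symptoms come apart. The repulsive force balances the smoothed gradient and the variance grows, yet the marginals degenerate completely. They can do so by moving *away* from the only mode. In our family of targets, the limiting equation stands still only for a Gaussian, so the usual test case hides the effect.

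**Related work** The closest work is Ba et al. (2022). They trace variance collapse to a bias in the deterministic driving force, and our self-interaction term is a form of that bias. They compute the equilibrium variance for isotropic Gaussian targets with $M/D$ constant, assuming that the converged particles are nearly orthogonal. We treat non-Gaussian targets with $M/D\to\infty$, obtain whole trajectories, and prove near-orthogonality along them.

Shi & Mackey (2023) and Banerjee et al. (2024) give finite-particle guarantees in kernelized Stein discrepancy (KSD). The latter paper also gives Wasserstein rates, which deteriorate with $D$. The uniform-in-time results of Balasubramanian et al. (2026) hold in fixed dimension. None of these determines the marginals in our regime.

We borrow three ideas. A high-dimensional kernel matrix is close to an affine kernel plus a multiple of the identity (El Karoui, 2010). SVGD enforces the Stein identities associated with its features (Liu & Wang, 2018). Finally, the $2\times2$ stability condition in Section 4.2 is the classical one for independent component analysis (Cardoso & Laheld, 1996; Amari et al., 1997).

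## 2 Preliminaries

Let $k(x,y)=\exp(-|x-y|^2/2h)$. For particles $x_1,\dots,x_M\in\mathbb R^D$, the smoothed gradient and the repulsive force are
$$G(x)=\frac1M\sum_jk(x,x_j)\nabla\log p(x_j),\qquad R(x)=\frac1M\sum_jk(x,x_j)\frac{x-x_j}{h}.$$
Continuous-time SVGD is $dx_i/dt=G(x_i)+R(x_i)$. We use the time $\tau=t/M$, so that
$$\dot x_i=M\,[G(x_i)+R(x_i)].\tag{1}$$

The bandwidth is $h=\theta D$, where $\theta$ is deterministic, constant in time, and confined to a fixed compact subset of $(0,\infty)$. This includes the median heuristic of Zhuo et al. evaluated for the initial distribution.

The target is $p(x)=\prod_d\pi(x_d)$ with $\pi\propto e^{-U}$, where $U$ is even and $C^3$. Writing $g=U'$, we assume:

* **(A1)** $0<\inf g'\le\sup g'<\infty$ and $\sup|g''|<\infty$.
* **(A2)** On $(0,\infty)$, $g''$ has no zero and $|g''(x)|/(xg(x))'$ is nonincreasing.

We call $\pi$ *flat* if $g''>0$ on $(0,\infty)$ and *peaked* if $g''<0$ there. Section 5 gives an example of each.

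Scalar functions act on matrices entrywise, and $\circ$ is the entrywise product. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and largest-entry norms.

## 3 Towards Understanding Degeneracy without Variance Collapse

Put $u(x)=xg(x)$, and let $\mathbb E$ average over $x\sim\pi$. The limiting motion of one coordinate is
$$\partial_s\xi_s=\beta(s)\,\xi_s-g(\xi_s),\qquad \xi_0(x)=x,\qquad \beta(s)=\frac{\mathbb E[g(\xi_s)u'(\xi_s)]}{\mathbb E[\xi_su'(\xi_s)]}.\tag{2}$$
This is gradient descent on $U$ combined with a dilation. The dilation preserves the single Stein identity $\mathbb E[\xi_sg(\xi_s)]=1$. Let $v(s)=\mathbb E\xi_s^2$ and $m(s)=\mathbb Eg'(\xi_s)$.

**Proposition 1.** *Equation (2) has a unique global solution in $L^3(\pi)$. The variance $v$ is strictly increasing, and $v(s)m(s)>1$ for all $s$. As $s\to\infty$:*

1. *If $\pi$ is flat, then $\xi_s(x)\to a\,\mathrm{sign}(x)$ in $L^2(\pi)$, where $a>0$ solves $ag(a)=1$. Thus $v\to v_\infty=a^2$.*
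2. *If $\pi$ is peaked, then $\xi_s(x)\to0$ for every $x$, while $v\to v_\infty=1/g'(\infty)$.*

Define $c(z)=1-(1+z)e^{-z}$, and define a clock by $\dot s=c(v(s)/\theta)$, $s(0)=0$. Our main result is the following.

**Theorem 2.** *Fix $0<\delta\le1/6$ and $T<\infty$. Let $D^{1+2\delta}\le M\le D^{3/2-\delta}$, and start (1) from independent samples of $p$. With probability tending to one as $D\to\infty$,*
$$\sup_{\tau\le T}\ \max_{i,d}\ \big|x_{id}(\tau)-\xi_{s(\tau)}(x_{id}(0))\big|\le D^{-\delta/3}.$$
*If SVGD is run on the $2M$ antithetic particles $\pm x_i$, again with $t=M\tau$, the same holds for $D^{1+2\delta}\le M\le D^{2-\delta}$, with $c(z)=e^{-z}(\sinh z-z)$.*

**Corollary 3.** *For every $\epsilon>0$ there is $\tau_\epsilon$ with the following property. For any fixed $T\ge\tau_\epsilon$, with probability tending to one, for all $\tau\in[\tau_\epsilon,T]$:*

1. *If $\pi$ is flat, every particle satisfies $|x_i(\tau)-a\,\mathrm{sign}\,x_i(0)|\le\epsilon\sqrt D$. Every one-dimensional empirical marginal is within $\epsilon$ of $\frac12(\delta_{-a}+\delta_a)$ in the distance $W_2$.*
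2. *If $\pi$ is peaked, every such marginal gives mass at least $1-\epsilon$ to $[-\epsilon,\epsilon]$.*
3. *Every marginal variance is within $\epsilon$ of $v_\infty$, which exceeds the true variance.*
4. *For every $i$, both $hR(x_i)$ and $-hG(x_i)$ are entrywise within $\epsilon$ of $e^{-v/\theta}x_i$.*

The last statement shows the mechanism. The two forces cancel to leading order, and both are linear. The leading nonlinear term in the velocity is a particle's attraction by its own gradient. This term has weight of order $1/M$, and the repulsive force can oppose it only by a dilation. Within our range, adding particles slows the damage without reducing it.

Assumption (A2) enters Theorem 2 only through $vm>1$. Under (A1) alone, this inequality holds at $s=0$ for every non-Gaussian $\pi$. The theorem then holds for some $T>0$, and the marginals still move away from $\pi$.

## 4 Tracking the Particles

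A direct Grönwall estimate for (1) would cost a factor $e^{CM}$. We instead isolate the fast variables, show that they contract, and use concentration of measure to keep the particles in the region where they do. The estimates are proved in Appendix B.

Constants $C$ may depend on $U,\delta,T$ and the range of $\theta$, and $D$ is large. We write $b\prec b'$ for $b\le e^{C(\log D)^{2/3}}b'$. Set
$$\sigma=D^{-\delta},\qquad \eta=D^{-\delta/2},\qquad \omega(\tau)=(\tau+D^{-10})^{-1}.$$
Then $\sqrt{D/M}\le\sigma$, $M/D^{3/2}\le\sigma$, $D^{-1/2}\le\sigma^2$ and $\int_0^T\omega\le C\log D$.

### 4.1 A Decomposition of the Velocity Field

Let $X$ be the $M\times D$ matrix with rows $x_i$. Define
$$g_h(x)=g(x)+x/h,\quad Y=g_h(X),\quad S=XX^\top/h,\quad w_i=e^{-S_{ii}/2},\quad W=\mathrm{diag}(w).$$
With $y_j$ the rows of $Y$, equation (1) reads $\dot x_i=\sum_jw_iw_je^{S_{ij}}(x_i/h-y_j)$.

Let $\Phi=W[\mathbf 1,X]$, with rows $\varphi_i$. Let $J$ be the $(D+1)\times D$ matrix consisting of a zero row above the identity. Put
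$$\zeta_i=w_iJ-\varphi_iy_i^\top,\qquad Z(X)=\frac1M\sum_i\zeta_i,\qquad \Theta=\Lambda Z,\qquad \Lambda=\mathrm{diag}\Big(M,\frac Mh,\dots,\frac Mh\Big).$$
The matrix $Z$ records the errors in the Stein identities for weighted affine test functions. Separating the first terms of $e^{S_{ij}}$ gives the exact identity
$$\dot X=\Phi\Theta-\mathrm{diag}(c_i)Y+Q,\qquad Q=\mathrm{diag}(WAw/h)X-WNWY.\tag{3}$$
Here $c_i=c(S_{ii})$ and $A_{ij}=e^{S_{ij}}-1$. The matrix $N$ has zero diagonal and $N_{ij}=e^{S_{ij}}-1-S_{ij}$ otherwise. The three terms in (3) are a fast affine field, the self-interaction, and a remainder.

Our reference trajectory is $\bar X(\tau)=\xi_{s(\tau)}(X(0))$, with $\bar Y=g_h(\bar X)$. Define
$$\bar c=c(v/\theta),\quad \bar w=e^{-v/2\theta},\quad f(x)=\bar c\,(\beta x-g(x)),\quad \bar\Theta=(\bar c\beta/\bar w)J.$$
Then $\dot{\bar X}=f(\bar X)$. For any $X$,
$$\big|(\Phi\bar\Theta-\mathrm{diag}(c_i)Y-f(X))_{id}\big|\le C\Big(\big||x_i|^2/D-v\big|+1/D\Big)|x_{id}|.\tag{4}$$

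### 4.2 Stability of the Fast Variables

Let $P=I-\mathbf 1\mathbf 1^\top/M$ and $\Gamma_{ij}=\langle\zeta_i,\zeta_j\rangle_F$. A trajectory is *good* at time $\tau$ if:

* **(G1)** $|x_i\cdot x_j|+|y_i\cdot y_j|\le e^{(\log D)^{2/3}}\sqrt D$ for $i\ne j$.
* **(G2)** $\|NP\|\le\eta$ and $\|\Gamma\|\le\eta^2MD$.
* **(G3)** $\|\Theta-\bar\Theta\|\le\eta\omega$ and $\|\dot X-f(X)\|_\infty\le\eta\omega$.
* **(G4)** $\|\dot X-\dot{\bar X}\|+\|\dot Y-\dot{\bar Y}\|\le\eta\omega\sqrt M$.

The weight $\omega$ allows for a short initial relaxation. Appendix B.1 defines a set $\Omega_*$ of initial conditions, of probability $1-o(1)$, on which $\bar X$ obeys standard random matrix bounds. Let $\Omega_{\tau_0}$ consist of those initial conditions in $\Omega_*$ whose trajectories are good throughout $[0,\tau_0]$.

On good trajectories, each pair of transposed off-diagonal entries in the linear part of $\Theta$ relaxes, up to a small error, through a multiple of
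$$\begin{pmatrix}vm&1\\1&vm\end{pmatrix}.$$
This matrix is positive definite by Proposition 1. As a result, the fast rates do not appear in the stability estimate.

**Proposition 4.** *Let $X$ start in $\Omega_{\tau_0}$, and consider either of two comparisons:*

* *$X'$ is another trajectory from $\Omega_{\tau_0}$, and $\varepsilon=\|X(0)-X'(0)\|_F$.*
* *$(X',\Theta')=(\bar X,\bar\Theta)$, and $\varepsilon$ is a suitable deterministic number with $\varepsilon\prec\sigma\sqrt{MD}$.*

*Put $E=X-X'$ and $\Delta=\Theta-\Theta'$. Then on $[0,\tau_0]$,*
$$\|E\|_F\le e^{C\sqrt{\log D}}\varepsilon,\qquad \sqrt M\|\Delta\|_F+\|\dot E\|_F+\|\dot Y-\dot Y'\|_F\prec\omega\varepsilon.$$

### 4.3 Final Argument

The first comparison makes the particles a Lipschitz function of a strongly log-concave sample. Their statistics therefore concentrate, even though the particles are no longer independent. The second comparison, together with symmetry, locates the means of those statistics.

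Call an event *negligible* if its probability is at most $D^Ce^{-(\log D)^2}$.

**Proposition 5.** *If $\mathbb P(\Omega_\tau)\ge3/4$, then outside a negligible subset of $\Omega_\tau$, conditions (G1)–(G4) hold at time $\tau$ with their right sides halved. At $\tau=0$ the same conclusion holds on $\Omega_*$.*

*Proof of Theorem 2.* We have $\|\dot X\|_F\le CM\|X\|_F$. While the rows of $X$ have norm $O(\sqrt D)$, the ratio of the two sides of each good condition is therefore $D^C$-Lipschitz in time. So halved bounds at time $\tau$ keep the trajectory good until $\tau+D^{-C'}$, for a suitable constant $C'$.

Apply Proposition 5 successively at $O(D^{C'})$ times. Each application discards a negligible event, so $\mathbb P(\Omega_T)=1-o(1)$. On $\Omega_T$, (G3) and Grönwall's inequality give $\|X-\bar X\|_\infty\le C\eta\log D\le D^{-\delta/3}$. Appendix B.5 treats antithetic pairs. ∎

## 5 Examples

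**A unimodal mixture** Let $\pi\propto e^{-x^2}\cosh x$, the equal mixture of $\mathcal N(\pm\frac12,\frac12)$. Then $g=2x-\tanh x$. On $(0,\infty)$, $g''/x$ is positive and decreasing and $(xg)'/x$ is increasing, so $\pi$ is flat and (A2) holds. SVGD rounds the coordinates to $\pm a$ with $a\approx0.91$. The variance rises from $0.75$ to about $0.83$, while the neighborhood of the mode empties.

**A peaked target** Let $\pi\propto e^{-x^2/2}/\cosh x$, so that $g=x+\tanh x$. Assumption (A2) holds because
$$2(xg)'/|g''|=(2\cosh^2x+1)\,x\coth x+\cosh^2x$$
is increasing. The marginals collapse onto $0$ while the variance rises from about $0.59$ to $1$. A vanishing fraction of the particles carries the variance of each coordinate.

**MP-SVGD** For these targets, MP-SVGD with a fixed local bandwidth $h_1$ runs a one-dimensional SVGD in each coordinate. Theorem 1 of Banerjee et al. (2024), applied to exact initial samples, gives for every coordinate and every $t>0$
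$$\frac1t\int_0^t\mathbb E\,\mathrm{KSD}^2\le\frac{\sup g'+1/h_1}{M}.$$
This bound does not involve $D$. Local kernels thus remain useful even when there is no loss of variance to repair.

## 6 Conclusions and Future Work

With far more particles than dimensions, SVGD can turn exact samples into nearly atomic marginals while overestimating their variance. Neither the marginal variance nor the balance of the two forces certifies that particle degeneracy is absent.

Our theorem concerns product targets, a fixed bandwidth, and times $t\le TM$ for arbitrary fixed $T$. It does not describe the limit $t\to\infty$ at fixed $D$, or a median recomputed at every step. We do not expect the upper limits on $M$ to be sharp. We conjecture that for larger powers of $D$, the dilation in (2) is replaced by a polynomial of bounded degree, so that the marginals remain biased.

## A Detailed Proofs for Section 3

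### A.1 Proof of Proposition 1

**Existence.** Let $\rho(x)=g(x)/x$, which lies between $\inf g'$ and $\sup g'$. Let $\nu_s$ be the law of $|\xi_s|$ reweighted by $\xi_su'(\xi_s)$. Then $\beta=\mathbb E_{\nu_s}\rho$, so $\beta$ is bounded and $|\log(\xi_s(x)/x)|\le Cs$.

The functions $gu'$ and $xu'$ have derivatives $O(1+x^2)$. Hence (2) is a locally Lipschitz equation in $L^3(\pi)\setminus\{0\}$, and the preceding bound makes its solution global. The function $\beta$ is locally Lipschitz, and $\xi_s$ is odd, increasing and $e^{Cs}$-Lipschitz. Integration by parts gives $\mathbb Eu(\xi_0)=1$, and the choice of $\beta$ preserves this value.

**Monotonicity.** For $\psi(x)=x^2$ or $\psi=g'$,
$$\frac d{ds}\mathbb E\psi(\xi_s)=-\mathbb E[\xi_su'(\xi_s)]\ \mathrm{Cov}_{\nu_s}(\psi'/u',\rho).$$
On $(0,\infty)$, both $\rho$ and $g'$ strictly increase in the flat case and strictly decrease in the peaked case.

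For $\psi=x^2$ we have $\psi'/u'=2/(\rho+g')$, so the covariance is negative and $v$ strictly increases. For $\psi=g'$, (A2) makes $g''/u'$ monotone in the direction opposite to $\rho$, so $m$ is nondecreasing. Finally, $g$ is not linear, so Cauchy–Schwarz gives
$$v(0)m(0)=\mathbb Ex^2\,\mathbb Eg(x)^2>(\mathbb E\,xg(x))^2=1.$$

**Flat case.** For $x>0$, the ratio $r_s=\xi_s(x)/\xi_s(1)$ satisfies
$$\partial_s\log r_s=\rho(\xi_s(1))-\rho(\xi_s(x)).$$
It moves monotonically toward $1$ and stays between $1$ and $x$. The constraint $\mathbb Eu(\xi_s)=1$ then confines $\xi_s(1)$ to a compact subset of $(0,\infty)$.

If $r_s$ had a limit other than $1$, the displayed derivative would stay away from zero, which is impossible. By dominated convergence, $\xi_s-\xi_s(1)\,\mathrm{sign}\to0$ in $L^2(\pi)$. The constraint now gives $\xi_s(1)\to a$.

**Peaked case.** Since $v\le1/\inf g'$ and $\xi_s$ is increasing, $\xi_s(x)$ is bounded in $s$ for each $x>0$. It is therefore Lipschitz in $s$. The ratio $\xi_s(2x)/\xi_s(x)$ increases from $2$.

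Suppose $\limsup_s\xi_s(x)>0$. Then this monotone ratio is bounded. But $\xi_s(x)$ spends infinite time above some positive level, and there the logarithm of the ratio grows at a rate bounded below. This is a contradiction, so $\xi_s(x)\to0$.

For each $\epsilon>0$,
$$0\le1-\rho(\infty)v=\mathbb E[\xi_s^2(\rho(\xi_s)-\rho(\infty))]\le\epsilon v+C_\epsilon\mathbb E\min(\xi_s^2,1).$$
Hence $v\to1/\rho(\infty)=1/g'(\infty)$. ∎

### A.2 Proof of Corollary 3

The speed $\dot s$ is bounded below, so Proposition 1 applies for large $\tau$. Consider the row and column averages of
$$\bar X,\qquad \bar X\circ\bar X,\qquad \min(|\bar X|,1),\qquad |\bar X-a\,\mathrm{sign}\,X(0)|^2.$$
Each averages i.i.d. sub-exponential variables. Bernstein's inequality and a polynomial time grid put all of them within $o(1)$ of their means, with probability $1-o(1)$. Theorem 2 then gives statements 1–3.

On $\Omega_T$, (G1) and (5) below give $|k(x_i,x_j)-\bar w^2|\prec\eta$ for $i\neq j$. The column means of $X$ are $o(1)$ and $\|X\|_\infty\le C\sqrt{\log D}$. Hence $hR(x_i)=\bar w^2x_i+o(1)$ entrywise. For $\tau\ge1$, (7) below gives $h(G+R)(x_i)=(h/M)\dot x_i=o(1)$ entrywise. ∎

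## B Detailed Proofs for Section 4

### B.1 The Reference Trajectory

Let $\Xi=[\mathbf 1,\bar X]$. Let $H_d$ be the diagonal matrix indexed by $0,\dots,D$ with entry $m$ at $0$, entry $\mathbb E[\xi_s^2g'(\xi_s)]$ at $d$, and $vm$ elsewhere. With suitable constants, $\Omega_*$ is the event that for all $\tau\le T$:

* **(I1)** $\|X(0)\|_\infty\le C\sqrt{\log D}$, and $\bar X,\bar Y,\dot{\bar X},\dot{\bar Y}$ have operator norm at most $C\sqrt M$.
* **(I2)** $\max_i\big||\bar x_i|^2/D-v\big|\prec\sigma$.
* **(I3)** $\|\Xi^\top\bar Y/M-J\|\prec\sigma$ and $\max_d\|\Xi^\top\mathrm{diag}(g'(\bar X_{\cdot d}))\Xi/M-H_d\|\prec\sigma$.
* **(I4)** $\|Z(\bar X)\|_F+\|\frac d{d\tau}Z(\bar X)\|_F\prec\sigma\sqrt D$.

We check that $\mathbb P(\Omega_*)=1-o(1)$. The bound on $X(0)$ follows from sub-Gaussian tails. Given that bound, all other quantities are $D^C$-Lipschitz in time, so it suffices to treat a polynomial grid.

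For $M\ge n$ i.i.d. vectors in $\mathbb R^n$ with bounded sub-Gaussian norm, the empirical second-moment matrix is within $C\sqrt{n/M}$ of its mean in operator norm, with probability at least $1-2e^{-n}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Apply this to $(1,\bar x_i,\bar y_i)$, to $(\dot{\bar x}_i,\dot{\bar y}_i)$, and to $\sqrt{g'(\bar x_{id})}\,(1,\bar x_i)$. This gives (I1) and (I3). Bernstein's inequality gives (I2).

Each entry in (I4) averages $M$ i.i.d. sub-exponential variables, so it is within $C\log D/\sqrt M$ of its mean outside a negligible event. By oddness, the mean vanishes wherever $J$ does. The other $D$ means are $O(D^{-1/2})$, because $w_i$ and $\dot w_i$ have variance $O(1/D)$ along $\bar X$, and $\mathbb E[\xi_sg(\xi_s)]\equiv1$. This gives (I4).

### B.2 Estimates on Good Trajectories

On $\Omega_{\tau_0}$, integrating (G3) and (G4) and using (I2) gives
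$$\|X-\bar X\|_\infty+\max_i|w_i-\bar w|\prec\eta,\qquad \|X-\bar X\|+\|Y-\bar Y\|\prec\eta\sqrt M.\tag{5}$$
Consequently,
$$X,Y,\Phi\text{ have row norms}\le C\sqrt D\text{ and operator norms}\le C\sqrt M.\tag{6}$$
With $\ell=C(\sqrt{\log D}+\eta\omega)$ we also have
$$\|\Theta\|+\|\dot X\|_\infty\le\ell,\qquad\|\dot X\|+\|\dot Y\|\le\ell\sqrt M,\qquad\int_0^T\ell\le C\sqrt{\log D}.\tag{7}$$
The pair $(\bar X,\bar\Theta)$ satisfies (6) and (7) too.

The numbers $w_i$ and $c_i$ are $C/\sqrt D$-Lipschitz functions of $x_i$. In either comparison of Proposition 4, therefore, $|w-w'|\le C\|E\|_F/\sqrt D$. Each of $\Phi$, $Y$, $WY$ and $\mathrm{diag}(c_i)Y$ changes by at most $C\|E\|_F$ in Frobenius norm.

**Lemma 6.** *On $\Omega_{\tau_0}$ we have $\|Q\|_F\prec\sigma\sqrt{MD}$. For two trajectories from $\Omega_{\tau_0}$,*
$$\|N-N'\|_F\prec\frac{\sigma}{\sqrt M}\|E\|_F,\qquad \|Q-Q'\|_F\prec(\sigma+\|NP\|)\|E\|_F+\frac{\sqrt M}D\|\Delta\|_F.$$

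*Proof.* By (G1), the off-diagonal entries of $S$ and $A$ have size $\prec D^{-1/2}$, and $\|N\|_\infty\prec1/D$. By (6), $\|S-S'\|_F\le C\sqrt M\|E\|_F/D$. The mean value theorem gives the bound on $N-N'$.

Let $b=WAw/h$. The absolute row sums of $A/h$ are $\prec\sigma$, so $\|b\|_\infty+\|A\|/h\prec\sigma$. Changing the off-diagonal part of $A$ changes $b$ by at most
$$C\sqrt M\|S-S'\|_F/h\le C\sigma\|E\|_F/\sqrt D.$$
Changing its diagonal contributes $C\|E\|_F/D^{3/2}$, and changing $w$ contributes $\prec\sigma\|E\|_F/\sqrt D$. Thus $\mathrm{diag}(b)X$ has Frobenius norm $\prec\sigma\sqrt{MD}$ and changes by $\prec\sigma\|E\|_F$.

Next, $\|WNWY\|_F\le\|N\|_F\|Y\|\prec\sigma\sqrt{MD}$. The difference of this term between the two trajectories is
$$(W-W')N'W'Y'+W(N-N')W'Y'+WN(WY-W'Y').$$
The rows of $N'W'Y'$ have norm $\prec M/D$, so the first summand is $\prec\sigma\|E\|_F$. The bound on $N-N'$ gives the same for the second.

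In the third summand, write $N=NP+N\mathbf 1\mathbf 1^\top/M$. The vector $-\mathbf 1^\top WY$ is the first row of $\Theta$, and $|N\mathbf 1|/M\prec\sqrt M/D$. This gives the remaining two terms. ∎

Write $\mathrm dZ_X$ for the differential of $Z$, and define
$$\mathcal L\Delta=\bar w^2\big(J\Delta^\top J+[H_1\Delta_{\cdot1},\dots,H_D\Delta_{\cdot D}]\big).$$

**Lemma 7.** *In either comparison of Proposition 4:*

1. *$\|Z(X)-Z(X')\|_F\le C\|E\|_F/\sqrt M$, and $\|\mathrm dZ_X[V]\|_F\le C\|V\|_F/\sqrt M$ for every $V$.*
2. *$\|(\mathrm dZ_X-\mathrm dZ_{X'})[\dot X']\|_F\le C\ell\|E\|_F/\sqrt M$.*
3. *$\|\mathrm dZ_X[\Phi\Delta]+\mathcal L\Delta\|_F\prec\eta\|\Delta\|_F$.*

*Proof.* Statement 1 follows from $MZ=(\mathbf 1\cdot w)J-\Phi^\top Y$ and (6).

Let $V_j$ be the rows of $V$, and put $\gamma_j=x_j\cdot V_j/h$. Differentiation gives
$$-M\,\mathrm dZ_X[V]=\sum_j\gamma_j\zeta_j+JV^\top WY+\Phi^\top(g_h'(X)\circ V),\tag{8}$$
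where $\sum_j\gamma_j\zeta_j=(\gamma\cdot w)J-\Phi^\top\mathrm{diag}(\gamma)Y$.

For statement 2, fix $V=\dot X'$. By (6) and (7),
$$\|\gamma\|_\infty+\|\gamma'\|_\infty\le C\ell,\qquad|\gamma-\gamma'|\le C\ell\|E\|_F/\sqrt D.$$
Replacing one factor at a time shows that the first two terms of (8) change by at most $C\ell\sqrt M\|E\|_F$. The third changes by
$$(\Phi-\Phi')^\top\dot Y'+\Phi^\top\big((g'(X)-g'(X'))\circ V\big),$$
which obeys the same bound.

For statement 3, take $V=\Phi\Delta$. By (G2), the first term of (8) has norm at most $\|\Gamma\|^{1/2}|\gamma|\le C\eta M\|\Delta\|_F$. The second term is $J\Delta^\top\Phi^\top WY$. Column $d$ of the third is $\Phi^\top\mathrm{diag}(g_h'(X_{\cdot d}))\Phi\,\Delta_{\cdot d}$. By (5) and (I3),
$$\|\Phi^\top WY/M-\bar w^2J\|+\max_d\|\Phi^\top\mathrm{diag}(g_h'(X_{\cdot d}))\Phi/M-\bar w^2H_d\|\prec\eta,$$
which completes the proof. ∎

### B.3 Proof of Proposition 4

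Put $z=\sqrt M\|\Delta\|_F$. In both comparisons,
$$\|\dot E-\Phi\Delta\|_F\le C(\ell\|E\|_F+\eta z+\varepsilon).\tag{9}$$
For two trajectories, subtract (3) and use (7) and Lemma 6. For the reference, (4) and (I2) show that $(\bar X,\bar\Theta)$ satisfies the first equation of (3) with a remainder of norm $\prec\sigma\sqrt{MD}$. We absorb this remainder and $Q$ into $\varepsilon$.

Differentiating $\Lambda^{-1}\Theta=Z(X)$ gives
$$\Lambda^{-1}\dot\Delta=\mathrm dZ_X[\dot E]+(\mathrm dZ_X-\mathrm dZ_{X'})[\dot X']+\frac d{d\tau}\big(Z(X')-\Lambda^{-1}\Theta'\big).$$
The last term vanishes in the first comparison. In the second it has norm at most $\varepsilon/\sqrt M$, by (I4) and $h/M\le C\sigma^2$. Likewise, in both cases, $\sqrt M\|\Lambda^{-1}\Delta(0)\|_F\le C\varepsilon$. Lemma 7 and (9) now yield, for some $\eta'\prec\eta$,
$$\Lambda^{-1}\dot\Delta=-\mathcal L\Delta+F,\qquad\sqrt M\|F\|_F\le C(\ell\|E\|_F+\eta'z+\varepsilon).$$

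The operator $\mathcal L/\bar w^2$ multiplies the first row of $\Delta$ by $m$. In the remaining square block, it multiplies diagonal entries by $1+\mathbb E[\xi_s^2g'(\xi_s)]$ and acts on transposed pairs by the matrix of Section 4.2. By Proposition 1, $\mathcal L\succeq c_0I$ for a constant $c_0>0$.

On each of these two blocks, $\Lambda$ is a scalar $\lambda\in\{M,M/h\}$. Integrating the differential inequality for the norm of each block gives
$$z\le CK\varepsilon+CK*(\ell\|E\|_F+\eta'z+\varepsilon),\qquad K(\tau)=\sum_\lambda\lambda e^{-c_0\lambda\tau},\tag{10}$$
where $*$ is convolution on $[0,\tau]$.

Since $\int_0^\infty K=2/c_0$, we can integrate (10) and absorb the term containing $\eta'$. This gives $\int_0^\tau z\le C\varepsilon+C\int_0^\tau\ell\|E\|_F$. By (9),
$$\|E(\tau)\|_F\le C\varepsilon+C\int_0^\tau\ell\|E\|_F.$$
Grönwall's inequality and (7) prove the first bound.

Next, $K\le C\omega$. Splitting the convolution at $\tau/2$ gives $K*\omega\le C\omega\log D$. Since $\ell\prec\omega$ and $\eta'\log D\to0$, (10) implies $\sup z/\omega\prec\varepsilon$. The bound on $\dot E$ follows from (9). Finally, $\|\dot Y-\dot Y'\|_F\le C\|\dot E\|_F+C\ell\|E\|_F$. ∎

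### B.4 Proof of Proposition 5

Write $\mathbb E_\Omega$ for expectation conditional on $X(0)\in\Omega$.

**Lemma 8.** *Let $\mathbb P(\Omega)\ge1/2$. Let $F:\Omega\to\mathbb R^{n_1\times n_2}$, with $n_1,n_2\le M$, be $\kappa$-Lipschitz for the Frobenius norms. Outside a negligible subset of $\Omega$:*

1. *$\|F-\mathbb E_\Omega F\|_\infty\le C\kappa\log D$.*
2. *$\|F-\mathbb E_\Omega F\|\le C\kappa\sqrt{n_1+n_2+D}$.*
3. *If $n_2=D$, then $\|F\|\le2\|\mathbb E_\Omega F^\top F\|^{1/2}+C\kappa\sqrt D$.*

*Proof.* If the negative log-density has Hessian at least $\lambda_0I$, every $\kappa$-Lipschitz scalar function $\psi$ satisfies $\mathbb P(|\psi-\mathbb E\psi|>r)\le2e^{-\lambda_0r^2/2\kappa^2}$ (Ledoux, 2001). This applies to $X(0)$ by (A1).

A $\kappa$-Lipschitz scalar function on $\Omega$ extends to the whole space with the same constant. The mean of the extension is within $C\kappa$ of its conditional mean on $\Omega$. Hence, for $r\ge1$,
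$$\mathbb P\big(\Omega\cap\{|\psi-\mathbb E_\Omega\psi|>C\kappa r\}\big)\le2e^{-r^2}.$$
For statement 1, apply this to the entries with $r=\log D$. For statement 2, apply it to $b^\top Fb'$ on $1/4$-nets of the unit spheres. For statement 3, apply it to $|Fb|$ on a $1/2$-net. ∎

The initial law, the flow and the sets $\Omega_\tau$ all respect row permutations, column permutations and column sign changes. For any set $\Omega$ invariant under these operations:

* A matrix $F$ that transforms like $X$ has $\mathbb E_\Omega F=0$ and $\mathbb E_\Omega F^\top F=D^{-1}\mathbb E_\Omega\|F\|_F^2\,I$.
* $\mathbb E_\Omega\Theta$ is a multiple of $J$.
* Each of $XX^\top$, $YY^\top$, $N$ and $\Gamma$ has a common mean for its off-diagonal entries.

Start with $\Omega=\Omega_\tau$, and discard the exceptional set after each estimate below. The remaining set stays invariant and has probability at least $1/2$. All Lipschitz constants refer to dependence on $X(0)$ and use Proposition 4.

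**Step 1: inner products.** Each $x_i\cdot x_j$ is $e^{C\sqrt{\log D}}\sqrt D$-Lipschitz. For $i\ne j$ its mean is
$$\frac{\mathbb E_\Omega(|X^\top\mathbf 1|^2-\|X\|_F^2)}{M(M-1)}=O(1),$$
by (6). Lemma 8 gives $|x_i\cdot x_j|\le e^{C\sqrt{\log D}}\sqrt D$, and the same argument applies to $Y$. This improves (G1).

The mean of $|x_i|^2/D$ is $\mathbb E_\Omega\|X\|_F^2/(MD)$. By (I2) and the second comparison, this differs from $v$ by $\prec\sigma$. Therefore
$$\max_i\big||x_i|^2/D-v\big|\prec\sigma.\tag{11}$$

**Step 2: the matrices $N$ and $\Gamma$.** Lemmas 6 and 8 give $\|N-\mathbb E_\Omega N\|\prec\sigma$. Moreover, $\mathbb E_\Omega N=\nu(\mathbf 1\mathbf 1^\top-I)$ with $|\nu|\prec1/D$. Thus $\|NP\|\prec\sigma$.

Expanding the inner product,
$$\Gamma_{ij}=w_iw_j\big[D-x_i\cdot y_i-x_j\cdot y_j+(1+x_i\cdot x_j)\,y_i\cdot y_j\big].$$
The diagonal entries are $O(D^2)$. By (G1) and (6), the off-diagonal part $\Gamma^\circ$ has entries of size $\prec D$ and Lipschitz constant $\prec\sqrt{MD}$. Hence $\|\Gamma^\circ-\mathbb E_\Omega\Gamma^\circ\|\prec M\sqrt D$.

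Lemma 7, (I4) and the second comparison give $\|Z\|_F\prec\sigma\sqrt D$. Since $\sum_{i,j}\Gamma_{ij}=M^2\|Z\|_F^2$, symmetry gives
$$\|\mathbb E_\Omega\Gamma^\circ\|\le M\,\mathbb E_\Omega\|Z\|_F^2+CD^2\prec\sigma^2MD.$$
So $\|\Gamma\|\prec\sigma^2MD$. This improves (G2).

**Step 3: the affine field.** The Lipschitz constant of $\Theta$ is $\prec\omega/\sqrt M$, so $\|\Theta-\mathbb E_\Omega\Theta\|\prec\sigma\omega$. Both $\mathbb E_\Omega\Theta$ and $\bar\Theta$ are multiples of $J$. The second comparison therefore gives
$$\|\mathbb E_\Omega\Theta-\bar\Theta\|=\|\mathbb E_\Omega\Theta-\bar\Theta\|_F/\sqrt D\prec\sigma\omega.$$
Thus $\|\Theta-\bar\Theta\|\prec\sigma\omega$.

**Step 4: the entries of the velocity.** By (3),
$$\dot X-f(X)=\Phi(\Theta-\bar\Theta)+Q+\big(\Phi\bar\Theta-\mathrm{diag}(c_i)Y-f(X)\big).$$
The last term has entries of size $\prec\sigma$, by (4), (5) and (11). Each entry of the first term has mean zero and, by Step 3, Lipschitz constant $\prec\sigma\omega+\omega\sqrt{D/M}$. Each entry of $Q$ has mean zero and, by Lemma 6 and Step 2, Lipschitz constant $\prec\sigma\omega$.

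Applying Lemma 8 to each entry gives $\|\dot X-f(X)\|_\infty\prec\sigma\omega$. Together with Step 3, this improves (G3).

**Step 5: operator norms of the velocity.** By (I1), $\dot{\bar X}$ and $\dot{\bar Y}$ are $C\sqrt{\log D}$-Lipschitz. Hence $\dot X-\dot{\bar X}$ and $\dot Y-\dot{\bar Y}$ have Lipschitz constants $\prec\omega$. By the second comparison, their Frobenius norms are $\prec\sigma\omega\sqrt{MD}$. Lemma 8 and symmetry bound their operator norms by
$$\prec\sigma\omega\sqrt M+\omega\sqrt D\le2\sigma\omega\sqrt M.$$
This improves (G4).

**The initial time.** At $\tau=0$ we have $X=\bar X=X(0)$, and (6) holds on $\Omega_*$. Step 1 applies directly and establishes (G1). Step 2 then applies, since it needs no other good condition. The left sides of (G3) and (G4) are $O(D^5)$, whereas $\omega(0)=D^{10}$. ∎

### B.5 Antithetic Pairs

The flow preserves the pairing $\pm x_i$. With $t=M\tau$, it becomes
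$$\dot x_i=\sum_jw_iw_j\big[\cosh(S_{ij})\,x_i/h-\sinh(S_{ij})\,y_j\big].$$
Thus (3) holds with the constant feature deleted:
$$\Phi=WX,\quad J=I,\quad\Lambda=(M/h)I,\quad A_{ij}=\cosh S_{ij}-1,\quad N_{ij}=\sinh S_{ij}-S_{ij}\ \ (i\ne j),$$
and with the function $c$ stated in Theorem 2. Delete the constant feature from $\Xi$, $H_d$ and $\Gamma$ as well.

Under (G1), the off-diagonal entries of $A$ and $N$, and their derivatives with respect to $S_{ij}$, all gain a factor $\prec D^{-1/2}$. The estimates in Lemma 6 therefore need only $M/D^2\le\sigma$. That lemma is the only place where $M/D^{3/2}\le\sigma$ was used.

Row sign changes are now symmetries too, so $\mathbb E_\Omega N=0$. We may therefore replace $P$ by $I$ throughout, which removes the term containing $\Delta$ from Lemma 6. The rest of the proof is unchanged. ∎
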